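# Function-preserving Removal of Projected Pre-norm from Hard-attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Central results on the expressive power of transformers with chain of thought, padding and looping assume *projected pre-norm*, which lets each sublayer normalize a chosen part of the residual stream. A standard pre-norm transformer normalizes the whole stream, so every stored value rescales all the others. To our knowledge, it has remained open whether the projection adds expressive power.

We show that it adds none, for causal average-hard attention in exact arithmetic. Every projected pre-norm transformer can be converted into a standard pre-norm transformer with identical logits on all inputs of all lengths, without extra tokens or position encodings. This conversion has exponential size, and a polynomial-size version uses a constant number of padding tokens. As consequences, standard transformers can be fused exactly, and known constructions for Turing machines and threshold circuits carry over to them.

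## 1 Introduction

Much of what is known about the power of one fixed transformer on inputs of every length comes from explicit constructions. With chain of thought, transformers simulate Turing machines step for step (Merrill & Sabharwal, 2024). With looping and padding, they recognize regular languages, context-free languages and uniform threshold circuit classes (Merrill & Sabharwal, 2025a,b; Jerad et al., 2026).

These constructions change the architecture by inserting a projection before each normalization. Without it, writing a count to the residual stream changes the norm of the stream by an amount that depends on the position and the input. All later keys and values are then rescaled unevenly, which destroys ties and biases averages. The same coupling obstructs running two transformers side by side in one stream.

We remove the projection using a construction with a parallel in model growth. Gesmundo & Maile (2023) widen a transformer without changing its function by keeping the added coordinates exactly zero. After a rescaling of the gains, RMSNorm on the wide stream then equals RMSNorm on the narrow one. They impose the zeros once, through the initialization. We create them *during the forward pass*: a position erases everything except the vector to be normalized, normalizes it, and recovers the rest from other positions.

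Earlier ways to neutralize normalization use activations from a finite set (Z. Li et al., 2024) or a normalization on each sublayer's output (Y. Li et al., 2026). Our conversion needs neither, and it applies to arbitrary weights.

We contribute three transformations, listed in Table 1: 1) exact arithmetic from normalization alone, 2) pairing of tokens, which frees half of the positions, and 3) clearing of the stream at the freed positions. Their composition gives the main result, Theorem 3.4. We also bound the effect of softmax and of rounding on the converted model.

## 2 Transformer architecture formalization

An input is a string $w=w_1\cdots w_n$, where $w_1=\triangleright$ is a start token and the other tokens lie in a finite vocabulary $\Sigma\not\ni\triangleright$. Arithmetic is exact except in Section 3.5.

Let $N(z)=z/\|z\|$, with $N(0)=0$. In dimension $h$ this is RMSNorm with all gains $1/\sqrt h$. With these gains, the hidden dimension expansion of Gesmundo & Maile rests on the identity

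$$N([z\ \ 0])=[N(z)\ \ 0].\tag{1}$$

We write $\phi(t)=N(t,1)$ for the *layer-norm hash* of a real number $t$ (Merrill & Sabharwal, 2024).

*Average-hard attention* $\mathrm{Att}(q;(k_j,v_j)_{j\in J})$ is the mean of the $v_j$ over those $j\in J$ that maximize $q\cdot k_j$. It is $0$ if $J$ is empty. Multiplying $q$ by a positive number does not change it.

A **standard transformer** starts from token embeddings $x_i=\mathrm{Emb}(w_i)$ and applies sublayers of two kinds:

$$x_i\leftarrow x_i+\sum_e \mathrm{Att}\big(Q_eN(x_i);\,(K_eN(x_j),V_eN(x_j))_{j\le i}\big),\tag{2}$$

$$x_i\leftarrow x_i+W_2\,\mathrm{ReLU}(W_1N(x_i)+b_1)+b_2.\tag{3}$$

Its output is $W^{out}N(x_n)$. Output projections are absorbed into $V_e$. We allow the sublayers in any order, since inserting zero sublayers restores the usual alternation.

**Projected pre-norm** replaces $N(x)$ by $N(Mx)$, with a separate matrix $M$ at each normalization. We convert a larger class.

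**Definition 2.1 (Generalized transformer).** A function is *elementary* if it is computed by a finite straight-line program with real constants and the operations $t+t'$, $tt'$, $1/t$ (with $1/0:=0$), $\operatorname{sign}t$ and $\sqrt{t^2+t'^2}$.

A *generalized transformer* $T$ starts from $x_i=g(e_{w_i},i)$, where $e_{w_i}$ is one-hot. Each layer computes

$$a_{i,e}=\mathrm{Att}\big(q_e(x_i);\,(K_eu_e(x_j),V_eu_e(x_j))_j\big),\qquad x_i\leftarrow f(x_i,a_{i,1},\dots,a_{i,E}),\tag{4}$$

where each head ranges either over $j\le i$ or over $j<i$. The output is $T(w)=W^{out}u(x_n)$. The maps $g,f,q_e,u_e,u$ are elementary, and $u_e,u$ always return unit vectors. The *size* of $T$ counts its vocabulary, matrix entries and operations.

Projected pre-norm is a special case, with $u_e(x)=(N(Mx),\mathbf 1[Mx=0],1)/\sqrt2$. So are masked pre-norm, several pre-norms per sublayer, and QK-norm. Centering and a stabilizer $\varepsilon\ge0$ are elementary, so LayerNorm is covered too.

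The conversion passes through an intermediate model that stores only unit vectors.

**Definition 2.2 (Register program).** There are *cells* $m=0,1,2,\dots$. Cell $0$ has the symbol $\bot$, and the others have input symbols from a finite alphabet. The *record* $s_m$ of a cell consists of $R$ *registers*, each a unit vector of its own fixed dimension. The first register is the one-hot code of the symbol, with $\bot\mapsto e_1$, and never changes. The others start at $e_1$.

An *instruction* is a finite list of matrix triples, defining

$$z_m=\sum_e\mathrm{Att}\big(Q_es_m;\,(K_es_j,V_es_j)_{0\le j\le m}\big).\tag{5}$$

A *round* assigns instructions to some registers and evaluates them all on the current records. It then overwrites each such register with its $N(z_m)$, at every cell $m\ge1$. We require $z_m\ne0$ for $m\ge1$. Cell $0$ never changes.

## 3 Function preserving transformations

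The first two transformations turn a generalized transformer into a register program. The third turns a register program into a standard transformer. The converted model is written $\hat T$.

| Name | Transformation | Why the function is preserved |
|---|---|---|
| Sec. 3.1: Scalar encoding | Def. 3.1: store each scalar $t$ as $\phi(t)$. | Thm. 3.1: three normalizations compute a square exactly. |
| Sec. 3.2: Token pairing | Def. 3.2: one cell handles two tokens and their short continuations. | Thm. 3.2: attention over disjoint sets can be merged exactly. |
| Sec. 3.3: Stream clearing | Def. 3.3: even positions erase their stream to normalize one vector. | Thm. 3.3: Equation 1 applies, and every write can be undone. |

*Table 1: The three steps of the conversion.*

### 3.1 Scalar encoding

Scalar encoding stores arbitrary numbers in a record of constant norm.

**Definition 3.1 (Scalar encoding).** A cell *holds* a number $t$ if one of its registers equals $\phi(t)$. It holds a vector if it holds each coordinate.

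**Theorem 3.1 (Function preserving scalar encoding).** Each of the following tasks is performed at all cells $m\ge1$ by a fixed sequence of rounds.

- (a) Hold a linear function of the record, or the output of a head as in Equation 5.
- (b) From a held vector $x$, hold $f(x)$, for a given elementary $f$.
- (c) From a held vector $x$, put $N(x,1)$ in a register. If $x$ is a unit vector, put $x$ in a register.

The rounds write only to their own auxiliary and output registers, and work whatever those registers contained. Independent tasks can share the same rounds.

Informally: normalization and hard attention give exact multiplication, division and comparison.

Appendix A.1 contains the proof.

### 3.2 Token pairing

Token pairing halves the number of positions that carry data. It also computes ahead, to offset a delay that the next step introduces.

**Definition 3.2 (Token pairing).** Cell $m\ge1$ receives the symbol $(w_{2m-1},w_{2m})$. For a *look-ahead* $k\ge0$, its *nodes* are the string $w_{\le2m-1}$ and the strings $w_{\le2m}\,y$ for all $y\in\Sigma^*$ with $0\le|y|\le k$.

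For a string $v$, let $u(v)$ be the final unit vector of $T$ on $v$, so that $T(v)=W^{out}u(v)$.

**Theorem 3.2 (Function preserving token pairing).** For every generalized transformer $T$ there is a constant $C_T$ with the following property. For every $k$, some register program with at most $C_T\log_2(k+4)$ rounds leaves $u(v)$ in a designated register of cell $m$, for every $m\ge1$ and every node $v$ of that cell.

Informally: looking $k$ tokens ahead costs only $O(\log k)$ rounds.

Appendix A.2 contains the proof.

### 3.3 Stream clearing

Stream clearing executes a register program using only Equations 2 and 3.

**Definition 3.3 (Stream clearing).** Odd positions are *stores* and keep the records. Even positions are *workers*. The two kinds use disjoint coordinates of the stream. To execute an instruction, each worker:

1. gathers $z_m$ from the stores;
2. subtracts everything else from its stream;
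3. normalizes, and writes $N(z_m)$ to unused coordinates;
4. gathers $z_m$ again with the opposite sign;
5. passes $N(z_m)$ to the next store.

**Theorem 3.3 (Function preserving stream clearing).** Fix a register program with $D$ rounds on paired tokens, and an integer $\kappa\ge3$. There are an embedding and a sequence of standard sublayers after which, on every input:

- each store contains a one-hot code of the last $\kappa$ tokens, padded on the left with $\triangleright$;
- for $m\ge1$, the store at position $2(m+D)+1$ contains the final record of cell $m$;
- each worker contains a one-hot code of its token and a copy of the preceding store;
- all stores have one norm and all workers have one norm, both independent of the input.

No residual vector is zero at any stage.

Informally: a standard transformer runs the program exactly, and each round moves the records two positions to the right.

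Appendix A.3 contains the proof. The split into stores and workers is what allows step 4. The norm of $z_m$ depends on the input, and once it is written the worker reads its own stream at the wrong scale. The stores are undisturbed, so they can supply $z_m$ a second time.

### 3.4 Composition

The delay from stream clearing is logarithmic in the look-ahead, so a large enough look-ahead cancels it.

**Theorem 3.4 (Function preserving removal of projections).** Let $T$ be a generalized transformer.

- (a) There is a standard transformer $\hat T$ with $\hat T(w)=T(w)$ for every input $w$.
- (b) There are a standard transformer $\hat T$ and an integer $p$ with $\hat T(wy)=T(w)$ for every input $w$ and every $y\in\Sigma^p$. Both $p$ and the size of $\hat T$ are polynomial in the size of $T$.
- (c) If $T$ loops a block of layers $r$ times, then $\hat T$ in (b) can be chosen to loop a block $r$ times, with weights independent of $r$ and with $p=O(r+1)$.

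Informally: standard pre-norm, projected pre-norm and generalized transformers compute the same functions.

Appendix A.4 contains the proof, and those of the two corollaries below. The target may use LayerNorm instead of RMSNorm, by storing $(x,-x)$ as in Chiang & Cholak (2022).

**Corollary 3.5 (Exact fusion).** For standard or generalized transformers $T_1,\dots,T_r$ over one vocabulary, a single standard transformer outputs $(T_1(w),\dots,T_r(w))$ on every input $w$.

The next corollary uses three published constructions. Each is a causal average-hard attention transformer with projected or masked pre-norm.

1. A multitape Turing machine running in at most polynomial time $t(n)$ is simulated with $t(n)$ chain-of-thought steps, followed by its output (Merrill & Sabharwal, 2024).
2. Every regular language is recognized with $\lceil\log_2n\rceil$ loops (Merrill & Sabharwal, 2025a).
3. For $d\ge0$, every language in FO-uniform $\mathsf{TC}^d$ is recognized with polynomial padding and $O(\log^dn)$ loops (Merrill & Sabharwal, 2025b).

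Those papers work with limited precision. Their constructions rest on exact identities, and we read them in exact arithmetic.

**Corollary 3.6.** Statements 1 and 3 hold for standard transformers. Statement 2 holds for standard transformers with $O(\log n)$ padding tokens.

The discrete input matters in Theorem 3.4. Suppose a single position receives an affine embedding of $(s,t)\in\mathbb R^2$. Projected pre-norm can output $\phi(s)+\phi(t)$. A standard transformer adds only a bounded vector to its embedding. Its output therefore either ignores $s$, or has the same limit at $(s,0)$ and $(s,1)$ as $s\to\infty$. Neither is true of $\phi(s)+\phi(t)$.

### 3.5 Attention softening

The conversion relies on exact ties, but softmax at a suitable temperature tolerates small errors in them.

**Definition 3.7 (Attention softening).** A *$(\beta,\eta)$-run* replaces hard attention by the softmax of $\beta$ times the scores. After each sublayer, each residual vector may be perturbed by any vector of norm at most $\eta$.

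We call $T$ *well conditioned* if, for some $c$, all $n\ge2$ and all inputs of length at most $n$, the following numbers are zero or at least $n^{-c}$ in absolute value:

- the arguments of $1/t$, $\operatorname{sign}t$ and $\sqrt{t^2+t'^2}$;
- the differences between two scores of the same query.

**Theorem 3.7 (Error of attention softening).** Let $\hat T$ be the model constructed for Theorem 3.4(a). There are constants $C,L$ and a function $\gamma(n)>0$ such that, for $\beta\ge1$ and inputs of length at most $n$, the output of every $(\beta,\eta)$-run is within

$$\big(C\beta/\gamma(n)\big)^{L}\big(\eta+ne^{-\beta\gamma(n)}\big)$$

of $T(w)$. If $T$ is well conditioned, then $\gamma(n)\ge n^{-O(1)}$.

Informally: for a well conditioned model, polynomial inverse temperature and $O(\log n)$ bits of accuracy per sublayer give error at most $1/n$.

Appendix A.5 contains the proof.

## 4 Related work

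Merrill & Sabharwal (2024) introduced projected pre-norm and proved their lower bounds under it. They also record Chiang's reduction of several projected norms to one. The closest result to ours is a remark of Y. Li et al. (2026): projected pre-norm constructions can be implemented with peri-norm or reordered norm. Those architectures normalize what each sublayer writes, and standard pre-norm does not. Z. Li et al. (2024) neutralize LayerNorm for activations in $\{-1,0,1\}$, and Brösamle & Eckstein (2026) use the same argument. Their models grow with the context length. Ahvonen et al. (2026) compare normalization placements in a setting where an MLP can itself compute the normalization. The parallel composition lemma of Yang et al. (2025b, Lemma 8.3) is stated without normalization, and Gesmundo & Maile (2023) note that LayerNorm makes Deep Fusion (Mazzawi et al., 2023) inexact.

Several tools are borrowed. Zero sublayers come from Gesmundo & Maile (2023), who also use exact zero padding. Erasing a value by recomputing it is due to Bennett (1973). Addressing by hashes and the parity test are adapted from Merrill & Sabharwal (2024, 2025a). Counting through a tie with a start token follows Weiss et al. (2021). Our merging of attention results is the hard-attention analogue of online softmax (Milakov & Gimelshein, 2018). Choosing the temperature from the score gap follows Yang et al. (2025a).

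## 5 Conclusion

For causal average-hard attention in exact arithmetic, projected pre-norm adds no expressive power. Constructions may use projections, strict masking, position indices and exact position-wise arithmetic, and they still describe standard pre-norm transformers.

Three questions remain. The model in Theorem 3.4(a) enumerates continuations and is exponentially large, and we do not know whether polynomial size is possible without padding. We do not reproduce the rounding of a finite-precision model bit for bit, so Corollary 3.6 transfers constructions and not the matching upper bounds. We also have no exact conversion for softmax at a fixed temperature, where the scale of a query matters.

## A Proofs

### A.1 Scalar encoding

The constant $1$ and the indicator $\iota_m=\mathbf 1[m=0]$ are linear in the first register.

**Linear functions.** The *self head* has query $s_m$ and key $s_j$. All records have norm $\sqrt R$, so by Cauchy–Schwarz it selects exactly the cells with $s_j=s_m$. Hence $z_m$ may include any linear function of $s_m$. Taking $z_m=(t,1)$, where $t$ is such a function or a coordinate of a head output, proves (a).

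**Quadratic functions.** Let $u$ be a concatenation of registers, scaled to unit norm. Let $t=e\cdot u$ for a fixed unit vector $e$. Compute $r_1=N(u,t)$. The vector

$$y=\frac{u-te}{\sqrt{1+t^2}}$$

is linear in $r_1$, and

$$1+\|y\|^2=1+\frac{1-t^2}{1+t^2}=\frac{2}{1+t^2}.$$

Compute $r_2=N(1,y)$ and then $r_3=N(r_2,y)$. Since $\|r_2\|=1$, both normalizations divide by $\sqrt{1+\|y\|^2}$. The first coordinate of $r_3$ is therefore $(1+t^2)/2$.

Every quadratic form is a linear combination of squares of linear forms. So after three rounds, any fixed finite family of quadratic forms in the registers is linear in the record.

**Elementary operations.** Let $\phi(t)=(a,c)$ and $\phi(t')=(a',c')$, so that $c,c'>0$. Constants are given by (a), and

$$\phi(t+t')=N(ac'+a'c,\ cc'),\qquad \phi(tt')=N(aa',\ cc').$$

For the sign, use the head with query $a^2$, key $\iota_j$ and value $1-\iota_j$. Its output $\zeta$ is $0$ if $t\ne0$, and $m/(m+1)\ge1/2$ if $t=0$. Hence

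$$N(a,\zeta)=(\operatorname{sign}t,\ \mathbf 1[t=0]),$$

and both coordinates can be held by (a).

For the reciprocal, put $\tilde t=t+\mathbf 1[t=0]$ and $\phi(\tilde t)=(\tilde a,\tilde c)$. Then $\phi(1/\tilde t)=N(\tilde a\tilde c,\tilde a^2)$. Subtracting $\mathbf 1[t=0]$ gives $1/t$.

For the root, put $o=\mathbf 1[t^2+t'^2=0]$, $\tilde t=t+o$ and $\phi(\tilde t)=(\tilde a,\tilde c)$. Compute $(p,p')=N(\tilde ac',a'\tilde c)$, which equals $N(\tilde t,t')$. Then $\sqrt{t^2+t'^2}=p\tilde t+p't'-o$. This proves (b).

**Vectors.** Suppose a register contains $(\lambda x,\lambda)=N(x,1)$, and $\phi(t)=(a,c)$. Then

$$N(x,t,1)=N(\lambda xc,\ \lambda a,\ \lambda c),$$

and the argument on the right is quadratic in the registers. Induction on the dimension gives $N(x,1)$. If $\|x\|=1$, one more round gives $N(\lambda x)=x$. This proves (c).

None of the vectors normalized above is zero, and each auxiliary register is written before its value is used. ∎

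### A.2 Token pairing

Let $x(v)$ be the vector of $T$ at the last position of $v$, before the layer being simulated. By causality, the vector at position $j$ of $v$ is $x(v_{\le j})$. We maintain that each cell $m\ge1$ holds $x(v)$ for all its nodes $v$. All nodes are processed in the same rounds.

**Start.** The head with zero query and value $\iota_j$ returns $1/(m+1)$. So the first round can compute $N(1,1/(m+1))=\phi(m+1)$, and we keep this register throughout. The cell now has the length and last token of each node, and computes $g$ by Theorem 3.1.

A cell can also fetch a register from cell $m-1$. Use key $\phi(j+1)$ and a positive multiple of $(m,1)$ as query. The query is linear in $\phi(m+1)$. Since $s_0$ is constant, the key at cell $0$ can be given any prescribed value by adding a multiple of $\iota_j$.

**Summaries.** Fix a head $(q_e,u_e,K,V)$ and a node $v$ of cell $m$, and let $q=q_e(x(v))$. The *summary* of a set of positions is $(\mu,c,\nu)$, where $\mu$ is the largest score, $c$ is the number of maximizers, and $\nu$ is the sum of their values. The empty set has summary $(0,0,0)$.

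The summary of a union of two disjoint sets is an elementary function of their summaries:

- if one count is zero, take the other summary;
- otherwise, if the scores differ, take the summary with the larger score;
- otherwise, keep the score and add the counts and the sums.

The head output is $\nu/c$ for the set of all visible positions.

**Positions up to $2m-2$.** Each cell puts $u_e(x(w_{\le2m-1}))$ and $u_e(x(w_{\le2m}))$ in registers. It then fetches these two registers of the previous cell into two *lanes*. At cells $j=2,\dots,m$, one lane covers positions $1,3,\dots,2m-3$ and the other covers $2,4,\dots,2m-2$.

Fix a lane, with contents $\ell_j$. Let $\chi_j=\mathbf 1[j=1]$. It is linear in the first register, because only the symbol of cell $1$ contains $\triangleright$. Let $\Lambda>2\|K\|$ and suppose $m\ge2$.

Take $\lambda q$ from $N(q,1)$, so that $\lambda>0$ and $\|\lambda q\|\le1$. Use the head with

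$$\text{query }(\lambda q,1),\qquad\text{key }(K\ell_j,\ -\Lambda(\iota_j+\chi_j)),\qquad\text{value }\ell_j.$$

It excludes cells $0$ and $1$, and returns the mean $\bar\ell$ over the maximizers in the lane. Hence $\mu=q\cdot K\bar\ell$.

Next take $\lambda'(q,\mu)$ from $N(q,\mu,1)$. Use query $(\lambda'q,\lambda'\mu,1)$ and value $\iota_j$. The key is $(K\ell_j,0,-\Lambda\chi_j)$ for $j\ge1$ and $(0,1,0)$ for $j=0$. Cell $0$ ties with exactly the $c$ maximizers, so the output is $1/(c+1)$. Theorem 3.1 now gives $c$ and $\nu=cV\bar\ell$.

Multiply the resulting summary by $1-\chi_m$. At $m=1$ this gives the empty summary, as required.

**Later positions.** Each remaining visible position is the last position of a prefix of $v$ that is itself a node of cell $m$. There are at most $k+2$ of them, and their summaries are elementary functions of held vectors.

Merge these summaries and the two lane summaries along a binary tree of depth $\lceil\log_2(k+4)\rceil$. Then apply $f$ and write the result back to the registers of $x(v)$. After the last layer, put $u(v)$ in a register by Theorem 3.1(c).

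Only the merging takes a number of rounds that depends on $k$, which gives the bound. For $k=0$ the program has size polynomial in that of $T$, and repeated layers can reuse the same rounds. ∎

### A.3 Stream clearing

A *field* is a block of coordinates of the stream. A norm is *known* if it depends only on the stage of the construction. Fields at positions with a common known norm can be read exactly, by multiplying the weights by that norm.

#### MLP operations

Suppose some fields vanish outside a class of positions with a common known norm. Let $y$ be linear in these fields. An MLP can add $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$ to any coordinate. In particular, it can move or erase the fields.

If $|y|\le\Lambda$ and $\pi_1,\dots,\pi_r\in\{0,1\}$ are also linear in the fields, it can add

$$y\,\pi_1\cdots\pi_r=\mathrm{ReLU}\Big(y-\Lambda\big(r-\textstyle\sum_l\pi_l\big)\Big)-\mathrm{ReLU}\Big(-y-\Lambda\big(r-\sum_l\pi_l\big)\Big).\tag{6}$$

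Outside the class $y=0$, so nothing is added there.

#### One-way heads

**Lemma A.1.** Call one parity class *readers* and the other *sources*, and let each vanish on the fields of the other. Assume that:

- the sources have a common known norm;
- a linear function $\sigma$ of the source fields equals $1$ at every source;
- a linear function $\alpha$ of the reader fields is at least $1$ at every reader.

Let $Q$ read only reader fields, and let $K,V$ read only source fields. Then two standard heads add $\mathrm{Att}(Qx_i;(Kx_j,Vx_j)_{j\le i})$ at each reader $i$, and add zero at each source.

*Proof.* The first head uses $Q$, with $K$ and $V$ multiplied by the norm of the sources. Keys and values are then exact at sources and zero at readers. Normalization multiplies the query by a positive number, which has no effect.

The second head has query $\alpha$, key $-\sigma$, and the negatives of the same values. At a reader, it selects the visible readers, which include the position itself, and returns zero. At a source, both queries vanish. Both heads then average over all $j\le i$, and they cancel. ∎

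The lemma places no condition on the norms of the readers.

#### Layout

A store at position $i$ has these fields:

- $\mathsf{pos}=\phi(i)$;
- $\mathsf{win}$, the one-hot code of the last $\kappa$ tokens;
- $\mathsf{flag}$, a one-hot code of *live* or *void*;
- $\mathsf{rec}$, a record;
- $\mathsf{inbox}$, with room for a flag and a record.

The store indicator $\sigma_j$ and the bit $b_j=\mathbf 1[j=1]$ are linear in $\mathsf{win}$.

A worker has the fields $\mathsf{tok}$, $\mathsf{addr}$ and $\mathsf{copy}$. It also has fields $\mathsf{raw}_\tau$ and $\mathsf{unit}_\tau$ for each $\tau\in\Sigma$.

**Invariant after $d$ rounds.** For $m\ge0$, store $2(m+d)+1$ is live and contains the current record $s_m$. Earlier stores are void and contain $s_0$. All inboxes are zero. Each worker has $\mathsf{tok}=e_{w_i}$ and nothing else.

#### Initialization

We establish the invariant for $d=0$. Embed $w_i$ as $e_{w_i}$ in a temporary field.

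*Position.* A head with zero query and value $b_j$ writes $1/i$ to a new coordinate. The normalized stream is now $(e_{w_i},1/i)/\sqrt{1+i^{-2}}$. The vector $\phi(i)$ is linear in it, and an MLP writes $\phi(i)$. A second such head subtracts $1/i$. This is exact because only position $1$ has a nonzero value, and its norm is known. All positions now have norm $\sqrt2$.

*Fetching.* A head with query $(x,1)$ and key $\phi(j)$ has score $\sqrt{1+x^2}\cos(\arctan x-\arctan j)$. It selects the $j\le i$ closest to $x$ in angle. If $x$ is affine in a hashed number, a positive multiple of $(x,1)$ is linear in the hash. We can therefore fetch:

- the tokens at positions $\max(i-l,1)$, for $l<\kappa$;
- $\phi(\max(i-1,1))$;
- $\phi(j^*)$ with $j^*=\lceil i/2\rceil$, using $x=i/2$ and the strict concavity of $\arctan$ on $(0,\infty)$;
- $\phi(2j^*-1)$.

Each fetch writes a unit vector to a new field, so the norm stays common and known.

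*Parity.* For $i\ge2$, let $\delta$ be the second coordinate of $\phi(i)+\phi(i-1)-2\phi(2j^*-1)$. The number $2j^*-1$ is $i$ for odd $i$ and $i-1$ for even $i$. The second coordinate of $\phi(j)$ decreases with $j$. So $\delta>0$ for odd $i$ and $\delta<0$ for even $i$.

The head with query $\delta$, key $b_j$ and value $(b_j,1-b_j)$ writes $(1,0)$ at odd positions and $(0,1)$ at even ones. This includes position $1$, which sees only itself.

*Routing.* One MLP builds the one-hot window by Equation 6. For $i=2m+1$, the initial record $s_m$ is linear in this window. A second MLP, gated by the parity, fills the fields of the layout and erases the temporary ones.

#### Worker operations

At a worker, let $t_\tau$ be coordinate $\tau$ of $\mathsf{tok}$ plus the sum of the entries of $\mathsf{unit}_\tau$. Put

$$\alpha=\sum_\tau t_\tau,\qquad g_\tau=2t_\tau-\alpha.$$

Whenever we use the operations below, $t_{w_i}\ge1$ and the other $t_\tau$ vanish. Hence $\alpha\ge1$, $g_{w_i}\ge1$, and $g_\tau\le-1$ for $\tau\ne w_i$. Lemma A.1 then applies with the workers as readers. Each operation has a version $+$ that adds its result and a version $-$ that subtracts it.

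**Token** produces $e_{w_i}$ in $\mathsf{tok}$. For each $\tau$, use query $g_\tau$, key $b_j$ and value $b_je_\tau$. This selects position $1$ if $\tau=w_i$. Otherwise it selects only positions of value zero.

**Address** produces $(1,1/i)$ in $\mathsf{addr}$. Use key and value $b_j$, with query $\alpha$ for the first coordinate and query $0$ for the second.

**Copy** needs $\mathsf{addr}$. It produces in $\mathsf{copy}$ the fields $\mathsf{pos},\mathsf{win},\mathsf{flag},\mathsf{rec}$ of store $i-1$. Use query $(1-1/i,\ 1/i)$ and key $\mathsf{pos}$. The largest score is positive and is attained only at $j=i-1$.

**Evaluate** needs $\mathsf{addr}$ and $\mathsf{copy}$. It produces the vector $z_m$ of a given instruction in $\mathsf{raw}_{w_i}$.

To construct it, we first make two harmless changes to the program. Every register receives an instruction in every round, with the self head for those that stay unchanged. Also, Equation 5 gives $z_0=e_1$. This can be arranged because $z_0$ is a constant, so the self head can add $\iota_m(e_1-z_0)$. Cell $0$ then follows the same update rule as the other cells.

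Let $\Lambda\ge1$ bound the absolute scores of the instruction on all records. Let $s$ be the record in $\mathsf{copy}$. For each head $e$ and each $\tau$, write to $\mathsf{raw}_\tau$ with value $V_e\,\mathsf{rec}_j$ and score

$$(Q_es)\cdot(K_e\,\mathsf{rec}_j)+3\Lambda\,\mathbf 1[j\text{ is live}]+5\Lambda\,g_\tau\,\sigma_j.\tag{7}$$

The constant in the query comes from $\mathsf{addr}$. Workers have score $0$ and value $0$.

- If $\tau\ne w_i$, every store has score at most $-\Lambda$, so the head returns zero.
- If $\tau=w_i$, every store has positive score, and live stores beat void ones.

At $i=2(m+d)+2$ with $m\ge0$, the visible live stores contain exactly $s_0,\dots,s_m$, and $s=s_m$. So the heads sum to $z_m$. At earlier workers, all visible stores contain $s_0$, and the heads sum to $z_0=e_1$.

#### One instruction

Apply, in order,

$$\text{Address}^+,\ \text{Copy}^+,\ \text{Evaluate}^+,\ \text{Copy}^-,\ \text{Address}^-,\ \text{Token}^-.$$

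Each worker now contains a vector $z\ne0$ in $\mathsf{raw}_{w_i}$ and zeros everywhere else. Its token survives in the choice of field. By Equation 1, the next sublayer reads exactly $N(z)$ there.

An MLP writes the positive and negative parts of each normalized field $\mathsf{raw}_\tau$ to $\mathsf{unit}_\tau$. Thus

$$\mathsf{unit}_{w_i}=\big(\mathrm{ReLU}(N(z)),\ \mathrm{ReLU}(-N(z))\big),$$

and nothing else changes at any position. This field has Euclidean norm $1$, and its entries sum to $\|N(z)\|_1\ge1$. So the condition on the $t_\tau$ holds again. Apply

$$\text{Token}^+,\ \text{Address}^+,\ \text{Copy}^+,\ \text{Evaluate}^-,\ \text{Address}^-.$$

The stores have not changed, so $\text{Evaluate}^-$ subtracts the same $z$. Only $\mathsf{tok}$, $\mathsf{copy}$ and $\mathsf{unit}_{w_i}$ remain. The workers therefore have a common known norm.

Now apply Lemma A.1 with the stores as readers. The required linear functions are the coordinate sums of $\mathsf{tok}$ and of $\mathsf{win}$. Store $i$ uses a positive multiple of $(i-2,1)$ as query, and the key is the position hash inside $\mathsf{copy}$. For $i\ge3$ this selects worker $i-1$.

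The value is $N(z)$, which is linear in the fields $\mathsf{unit}_\tau$. It goes to the inbox slot of the current register. In the first instruction of a round, the copied flag is passed as well.

Position $1$ receives zero. Its norm is known, so one MLP neuron reading $b_j$ supplies $e_1$ there, together with the flag *void* in the first instruction. The same MLP erases $\mathsf{copy}$ and all $\mathsf{unit}_\tau$ at the workers. The stores again have a common known norm, and the workers are back to $e_{w_i}$.

#### One round

After the $R$ instructions of a round, an MLP replaces $(\mathsf{flag},\mathsf{rec})$ by the inbox and empties the inbox. This is the invariant for $d+1$. The norms at the start of every round are the same, so the sublayers for a round depend only on its instructions.

After $D$ rounds, apply $\text{Address}^+,\text{Copy}^+,\text{Address}^-$. This gives the state in the theorem. Every residual vector contained a one-hot vector, a unit vector or a nonzero $z$ at each stage, so none was zero. ∎

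### A.4 Composition

**Part (a).** Choose $k\ge3$ with $k\ge2C_T\log_2(k+4)+2$. The program of Theorem 3.2 then has $D$ rounds with $k\ge2D+2$. Apply Theorem 3.3 with $\kappa=k$.

At each position $i$, one or two one-hot fields determine the parity of $i$ and the last $2D+2$ tokens. There are two cases.

- If $\triangleright$ occurs among these tokens, they determine $w_{\le i}$. Then $u(w_{\le i})$ is a constant for each value of the fields.
- Otherwise $i>2D+2$, and there is $m\ge1$ with $i-2m\in\{2D+1,2D+2\}$. The position contains the final record of cell $m$. Moreover $w_{\le i}=w_{\le2m}\,y$, where $|y|\le k$ and the fields determine $y$. So $u(w_{\le i})$ is the register of the node $w_{\le2m}\,y$.

By Equation 6, one MLP handles all values of the one-hot fields. It writes $u(w_{\le i})$ to a new field and erases all the others. The stream is now a unit vector padded with zeros, which the final normalization leaves unchanged. Applying $W^{out}$ gives $T(w_{\le i})$.

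**Part (b).** Take $k=0$, $\kappa=3$ and $p=2D+2$. A store $i>p$ contains the record of the cell $m$ with $i-p=2m-1$. A worker $i>p$ contains that of the cell $m$ with $i-p=2m$. In both cases $w_{\le i-p}$ is a node of that cell, and the last MLP selects its register. The program has polynomial size, and each instruction takes a constant number of sublayers of polynomial size.

**Part (c).** A repeated block of $T$ gives a repeated block of rounds by A.2, and hence a repeated block of sublayers by A.3. The number $D$ is affine in $r$. The initialization and the last MLP of part (b) do not depend on $D$. ∎

**Corollary 3.5.** Pad the models to equal depth with identity layers, and concatenate their states. Use the concatenation of their final unit vectors, divided by $\sqrt r$, as the final unit vector. This is a generalized transformer, so part (a) applies. ∎

**Corollary 3.6.** The cited constructions are generalized transformers, since normalizing before the linear readout does not change which token has the largest logit. Part (a) preserves the logits on every prefix, and so preserves every step of a chain of thought. Part (c) preserves the number of loops and adds $O(\log^dn)$ padding tokens when there are $O(\log^dn)$ loops. ∎

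### A.5 Attention softening

Consider the exact runs of $\hat T$ on inputs of length at most $n$. Let $\gamma=\gamma(n)$ be the minimum of $1$, all residual norms, and all positive *gaps* between the top score of a query and another of its scores. There are finitely many such runs and no residual vector is zero, so $\gamma>0$.

**Error bound.** Let $\Delta$ be the largest distance between a perturbed and an exact residual vector before some sublayer. We use three facts.

- For $x\ne0$, $\|N(x')-N(x)\|\le2\|x'-x\|/\|x\|$.
- Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ in every dimension.
- On exact scores, softmax gives equal weights to the maximizers and total weight at most $ne^{-\beta\gamma}$ to the other positions.

After the sublayer, the distance is therefore at most

$$(C_0\beta/\gamma)\,\Delta+C_0\,ne^{-\beta\gamma}+\eta,$$

where $C_0$ depends only on the weights. Iterating over the sublayers and the final normalization gives the stated bound.

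**Well conditioned models.** Call a number *noticeable* if its absolute value is at least $n^{-O(1)}$. The record of cell $1$ takes finitely many values, so it suffices to consider cells $m\ge2$. Their nodes have length at most $n+k$.

Besides the arguments that occur in $T$, the program of A.2 applies reciprocals and signs only to counts, to $1/(c+1)$, and to differences of two scores. All of these are zero or noticeable. By induction over the operations, every held number is at most $n^{O(1)}$ in absolute value.

It follows that the second coordinate of every hash is noticeable, as are the factors $\lambda$ and $\lambda'$. The first coordinate of every hash that is tested or inverted is zero or noticeable. The formulas in A.1 then show that each $z_m$ has noticeable norm. The only residual vectors of $\hat T$ that can have norm below $1$ are these $z_m$.

The gaps in the register program are noticeable too:

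- The self head has gaps $\|s_m-s_j\|^2/2$. In the first round the records come from a finite set. Afterwards their position registers separate distinct cells by a noticeable distance.
- The sign head has gap $a^2$.
- The lane heads have gaps that are bounded below by a constant or equal $\lambda$ or $\lambda'$ times a score difference of $T$.
- Heads keyed by position hashes have noticeable gaps, because the first and second differences of $\arctan$ at half-integers in $[1,n+1]$ are noticeable.

In $\hat T$, Equation 7 has the gaps of the program, or gaps of at least $\Lambda$. Heads keyed by position hashes are covered by the last item. The parity head has gap $|\delta|$, which is noticeable. All other heads have zero queries or gaps bounded below by a constant.

Finally, each sublayer adds a bounded vector, so normalizing a query shrinks its gaps by at most a constant factor. Hence $\gamma(n)\ge n^{-O(1)}$. ∎
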